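\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\loss}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}

\title{Global Convergence and Error Floor of\\ Gradient-Based Meta-Learning with Deep ReLU Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient-based meta-learning (GBML) on wide deep nets is known to reach zero training loss at a linear rate when the activation has a Lipschitz derivative. This excludes ReLU, for which the meta-training loss is discontinuous. We ask two questions. First, \emph{does global convergence survive the discontinuities?} For any depth, any piecewise smooth activation and polynomial width $l$, we prove that unmodified MAML converges linearly to a loss of $\widetilde O(1/l)$. If each initial hidden bias is first shifted by $\widetilde O(l^{-1/2})$, it converges linearly to zero loss, for any number of inner steps. The shift vanishes for smooth activations, which recovers the known theorem. Second, \emph{is the error floor of unmodified MAML real?} We construct a fixed problem with two tasks on which the loss of a ReLU net stays above $c/l$ for $c\sqrt l$ steps, although the meta kernel is positive definite. The floor is therefore tight up to logarithmic factors.
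\end{abstract}

\section{Introduction}

A meta-learner uses past tasks to prepare for a new task that comes with few examples. In gradient-based meta-learning (GBML), it learns a starting point for gradient descent. The basic algorithm is MAML \citep{maml}. It adapts a shared parameter vector to each task by a few gradient steps, and trains that vector by differentiating through the steps. The underlying model is usually a deep ReLU net.

\medskip\noindent\textbf{\underline{Motivations.}}
\citet{wsl} proved that MAML on a sufficiently wide deep net converges linearly to zero training loss, provided that a limiting matrix, the Meta Neural Kernel, has full rank. \citet{wwsl} give a later version. Both arguments rest on a local Lipschitz bound for the Jacobian of the adapted outputs, which fails for ReLU. Guarantees for general non-convex objectives also assume smoothness, and they yield only stationary points \citep{fallah,ji}. Hence we ask: \emph{does GBML with deep ReLU nets converge globally, and what does the kink of the activation cost?}

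\medskip\noindent\textbf{\underline{Technical Challenges.}}
In supervised learning a neuron that changes sign perturbs the gradient, but the loss stays continuous. In GBML the adapted parameters contain the gradient, so the \emph{loss itself jumps}. A jump is proportional to the error on the support samples, and that error does not vanish during meta-training. Thus an arbitrarily short step can increase the loss by a fixed amount. Training can also attract many neurons to the kink, so sign changes need not become rare.

\medskip\noindent\textbf{\underline{Main Contributions.}}
\begin{itemize}
\item \textbf{Global Convergence without Smoothness} (Theorem~\ref{thm:main}). We allow any depth and any piecewise smooth activation, at a width $l$ polynomial in the size and conditioning of the problem. From Gaussian initialization, MAML converges linearly to a loss of $\widetilde O(1/l)$. After an explicit shift of the initial biases by $\widetilde O(l^{-1/2})$, it converges linearly to zero loss. The theorem of \citet{wsl} is the case without kinks.
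\item \textbf{A Matching Error Floor} (Theorem~\ref{thm:lower}). On a fixed ReLU problem that meets all our assumptions, the loss from Gaussian initialization is $\Omega(1/l)$ at each of the first $\Omega(\sqrt l)$ steps. So neither the floor in the first guarantee nor the shift in the second can be dropped.
\end{itemize}
To our knowledge these are the first global convergence guarantees for MAML with deep ReLU nets.

\medskip\noindent\textbf{\underline{Related Works.}}
Appendix~\ref{app:related} covers further literature and credits the techniques that we borrow.

\section{Preliminaries}

We follow the setting of \citet{wsl}. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix.

\subsection{Few-Shot Learning}
There are $N$ training tasks. Task $i$ has $n$ query samples $(X_i,Y_i)$ and $m_i$ support samples $(X_i',Y_i')$. Inputs lie in $\R^d$ and labels in $\R^k$, and the labels of a sample list are stacked into one vector. Let $\cS$ be the list of all query and support inputs. Repetitions are allowed.

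\subsection{Gradient-Based Meta-Learning}
Given a model $f_\theta$, the inner loop of task $i$ starts from $\theta^0=\theta$ and runs
\begin{equation}\label{eq:inner}
\theta^{s+1}=\theta^s-\lambda\nabla f_{\theta^s}(X_i')^\top\big(f_{\theta^s}(X_i')-Y_i'\big),\qquad 0\le s<\tau .
\end{equation}
Its meta-output is $F_i(\theta)=f_{\theta^\tau}(X_i)$. Put $r(\theta)=(F_i(\theta)-Y_i)_{i\le N}$. The training loss and the outer update are
\begin{equation}\label{eq:outer}
\loss(\theta)=\tfrac12\|r(\theta)\|^2,\qquad \theta_{t+1}=\theta_t-\eta J(\theta_t)^\top r(\theta_t).
\end{equation}
Here $J=(J_i)_{i\le N}$ is the Jacobian obtained by applying the chain rule through \eqref{eq:inner}, including all second-order terms. This is what automatic differentiation computes. For ReLU it is the true Jacobian whenever no pre-activation in the computation equals zero.

\section{Global Convergence of Gradient-Based Meta-Learning with Deep ReLU Nets}

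We first show that the Jacobian of the net is stable on a set that will contain all iterates. We then state the convergence theorem.

\paragraph{Notation and Setup}
The model is a fully connected net with $L$ hidden layers of width $l$ and activation $\phi$ (Appendix~\ref{app:setup}). The vector $\theta$ is the rescaled displacement from initialization, so $\theta_0=0$. Our rescaling covers both the NTK and the standard parameterization. In the latter, $\eta$ and $\lambda$ correspond to learning rates $\eta/l$ and $\lambda/l$.

Let $\Theta$ be the neural tangent kernel (NTK) of \citet{ntk}, and define
\[
K_i=\Theta(X_i',X_i'),\qquad T_s(K)=\lambda\sum_{u=0}^{s-1}(I-\lambda K)^u,\qquad B_i=\Theta(X_i,X_i')\,T_\tau(K_i).
\]
The Meta Neural Kernel of \citet{wsl}, written for discrete inner steps, has blocks
\[
\Phi_{ij}=\Theta(X_i,X_j)-B_i\Theta(X_i',X_j)-\Theta(X_i,X_j')B_j^\top+B_i\Theta(X_i',X_j')B_j^\top .
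\]
Put $\rho=\|I-\eta\Phi\|$ and $\varrho_i=\|I-\lambda K_i\|$.

\begin{assumption}[Piecewise Smooth Activation]\label{as:act}
The function $\phi$ is Lipschitz. There is a finite set $\cK$ of kinks such that $\phi'$ exists and is Lipschitz on each component of $\R\setminus\cK$. Where $\phi'$ or $\phi''$ does not exist, the chain rule uses arbitrary bounded values.
\end{assumption}

\begin{assumption}[Inputs]\label{as:in}
Every $x\in\cS$ has $\|x\|\le1$, and its limiting pre-activation variance in each hidden layer is at least $v_0>0$. The latter is automatic if the initial biases have positive variance.
\end{assumption}

\begin{assumption}[Size and Conditioning]\label{as:Q}
A number $Q\ge2$ bounds $k|\cS|$, $\eta$ and the absolute values of all label entries. Moreover,
\[
\rho\le1-\frac1Q,\qquad\text{and for all $i$,}\quad \varrho_i\le1,\quad \lambda\sum_{s<\tau}\varrho_i^s\le Q .
\]
\end{assumption}

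The condition on $\rho$ holds for some $Q$ exactly when $\Phi$ has full rank and $0<\eta<2/\sigma_{\max}(\Phi)$. The conditions on $\varrho_i$ hold if $\lambda\le2/\sigma_{\max}(K_i)$ and $\lambda\tau\le Q$. They hold for \emph{every} $\tau$ if $\lambda\le1/\sigma_{\max}(K_i)$ and $\sigma_{\min}(K_i)\ge1/Q$.

Fix $\delta\in(0,1/2)$ and put
\[
\Lambda=Q\log(l/\delta),\qquad \gamma=\Lambda/\sqrt l .
\]
Constants $C$ depend only on $L$, $\phi$, $v_0$ and the variance parameters of the initialization. We write $\poly(\Lambda)$ for $C\Lambda^c$ with an absolute exponent $c$. Different occurrences may differ.

\paragraph{Shifted Initialization}
Let $\mu>0$. Draw the Gaussian initialization and visit the hidden layers in order. Add to each neuron's bias the least nonnegative number that places all its pre-activations on $\cS$ at distance at least $\mu$ from $\cK$. We call the result the \emph{$\mu$-shifted initialization}. It takes one forward pass and uses no labels. The forbidden shifts form at most $Q|\cK|$ open intervals of length $2\mu$, so no bias moves by more than $2Q|\cK|\mu$. If $\cK$ is empty, nothing moves.

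\subsection{Global Convergence Theorem}

Write $G_\theta=\nabla f_\theta(\cS)$ and $G=G_0$. A Euclidean ball is too large a neighborhood for our purposes, since a displacement of constant norm can switch order $l^{2/3}$ neurons. We use a thin convex neighborhood of the row space of $G$:
\[
\cA=\{G^\top\alpha+\xi:\ \|\alpha\|_1\le A,\ \|\xi\|\le A\eps\}.
\]

\begin{lemma}[Local Stability of Jacobian]\label{lem:stab}
Let $A=\poly(\Lambda)$ with $A\ge CQ$, and consider either of two cases:
\begin{itemize}
\item[(a)] Gaussian initialization, with $\eps=A^2\gamma\sqrt{l\gamma}$, so that $\eps^2=A^4\Lambda^3/\sqrt l$;
\item[(b)] $\mu$-shifted initialization, with $\mu=A^4\gamma$ and $\eps=A^2\gamma$.
\end{itemize}
If $l\ge\poly(\Lambda)$, then with probability at least $1-\delta$, for all $\theta,\bar\theta\in\cA$, $x\in\cS$ and output coordinates $a$,
\begin{align}
\|G_\theta-G\|\le\eps,\qquad \|\nabla^2f_{\theta,a}(x)\|&\le\eps &&\text{in both cases},\label{eq:S1}\\
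\|(G_\theta-G)G^\top\|&\le\eps^2 &&\text{in case (a)},\label{eq:S2}\\
\|G_{\bar\theta}-G_\theta\|&\le\eps\|\bar\theta-\theta\| &&\text{in case (b)}.\label{eq:S3}
\end{align}
\end{lemma}

The square in \eqref{eq:S2} gives the sharp floor. The Jacobian may jump by $\widetilde O(l^{-1/4})$, but it jumps by only $\widetilde O(l^{-1/2})$ in the directions that affect the outputs.

\begin{theorem}[Global Convergence]\label{thm:main}
Let Assumptions~\ref{as:act}--\ref{as:Q} hold. There are $\Delta$ and $\mu$, both of the form $\poly(\Lambda)/\sqrt l$, such that for $l\ge\poly(\Lambda)$ each of the following holds with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] From Gaussian initialization, if $\lambda\tau\le Q$, then
\[
\|r(\theta_t)\|\le\Big(\frac{1+\rho}2\Big)^t\|r(\theta_0)\|+\Delta\qquad\text{for all }t\le1/\Delta .
\]
\item[(b)] From the $\mu$-shifted initialization,
\[
\loss(\theta_t)\le\Big(\frac{1+\rho}2\Big)^{2t}\loss(\theta_0)\qquad\text{for all }t\ge0 .
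\]
\end{itemize}
In both cases $\loss(\theta_0)\le\poly(\Lambda)$.
\end{theorem}

\begin{proof}[Proof Sketch]
Up to a relative error of order $\eps$, every inner and outer step is a combination of the rows of $G$. The coefficients are summable, so all iterates stay in $\cA$. We compare the inner loops started at two consecutive outer iterates. By Lemma~\ref{lem:stab}, the change in the meta-output is linear in the outer step up to a small relative error. In case (a) there is also an additive error of order $\eps^2$. The residual therefore contracts until it reaches that level. Appendix~\ref{app:upper} has the full proof.
\end{proof}

\noindent\textbf{Remarks.}
If $\eta\le2/(\sigma_{\max}(\Phi)+\sigma_{\min}(\Phi))$, then $(1+\rho)/2=1-\eta\sigma_{\min}(\Phi)/2$. With $\cK=\emptyset$, part (b) thus gives the conclusion of \citet[Theorem~1]{wsl}, whose factor is $1-\eta\sigma_{\min}(\Phi)/3$ and whose width is not quantified. The new cases include ReLU, leaky ReLU and hard tanh. By part (a), unmodified MAML reaches a loss of $\poly(\Lambda)/l$ within $O(Q\log l)$ steps, well inside the stated time window. We have not optimized the exponents.

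\section{Error Floor of Gradient-Based Meta-Learning with ReLU Nets}

Supervised training of wide ReLU nets has no floor \citep{du,als}. One might therefore suspect that $\Delta$ is an artifact of the proof. The next theorem rules this out.

\begin{theorem}[Error Floor]\label{thm:lower}
There are a ReLU architecture with one hidden layer, two tasks and learning rates, none depending on $l$ except through the width, with the following properties. They have $\tau=1$ and $\eta=2/(\sigma_{\max}(\Phi)+\sigma_{\min}(\Phi))$, and they satisfy Assumptions~\ref{as:act}--\ref{as:Q} with a constant $Q$. For some $c_0>0$ and all large $l$, with probability at least $0.9$ over Gaussian initialization,
\[
\loss(\theta_t)\ge c_0/l\qquad\text{for every }t\le c_0\sqrt l .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
In the linearized dynamics the two residuals decay like $\rho^t$ and $(-\rho)^t$. The first squeezes order $\sqrt l$ neurons into a narrow cluster at the kink. The second moves this cluster across the kink at every step. Each crossing changes the second residual by order $\sqrt l\cdot l^{-1}$, with the sign that reinforces the oscillation. The oscillation then sustains itself. Appendix~\ref{app:lower} has the full proof.
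\end{proof}

\noindent\textbf{Remarks.}
On this problem the smallest loss in the time window of Theorem~\ref{thm:main}(a) is $1/l$ up to logarithmic factors. In particular, no bound of the form $Cq^t$ with $C$ and $q<1$ independent of $l$ can hold. By Theorem~\ref{thm:main}(b), bias shifts of size $\widetilde O(l^{-1/2})$ restore such a bound on the same problem. The example trains the hidden weights and the output bias, and uses the step size that is optimal for the linearized dynamics. It shows that the general theorem is sharp. We do not claim that every ReLU problem has a floor.

\section{Conclusion}
MAML on wide deep nets needs no smooth activation to converge globally, but kinks have a cost. From Gaussian initialization the worst-case cost is a loss of $\widetilde\Theta(1/l)$, and a vanishing shift of the biases removes it. We leave open the behavior of the unshifted algorithm after order $\sqrt l$ steps, and the case of a singular meta kernel.

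\appendix

\section{Neural Network Setup}\label{app:setup}

The net is given by $z^0=x$, $h^j=W^jz^{j-1}+b^j$, $z^j=\phi(h^j)$ and $f_\theta(x)=h^{L+1}$, where
\[
W^j=W_0^j+\nu_jU^j,\qquad b^j=b_0^j+\nu_j'u^j,\qquad \theta=(U^j,u^j)_{j\le L+1}.
\]
The multipliers satisfy $\nu_1,\nu_j'\in[0,1]$, and $\nu_j\in[0,l^{-1/2}]$ for $j\ge2$. A zero multiplier freezes its block. Setting all multipliers to $l^{-1/2}$ gives the standard parameterization used by \citet{wsl}.

Under \emph{Gaussian initialization} all entries are independent centered Gaussians. The variance is $\sigma_1^2$ in $W_0^1$, $\sigma_w^2/l$ in $W_0^j$ for $j\ge2$, and $\sigma_b^2\ge0$ in $b_0^j$.

Let $\Sigma^1(x,x')=\sigma_1^2\langle x,x'\rangle+\sigma_b^2$. For a centered Gaussian pair $(y,y')$ whose covariance is $\Sigma^j$ restricted to $(x,x')$, put
\[
Z^j=\mathbb E\,\phi(y)\phi(y'),\qquad \dot Z^j=\mathbb E\,\phi'(y)\phi'(y'),\qquad \Sigma^{j+1}(x,x')=\sigma_w^2Z^j+\sigma_b^2 .
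\]
Assumption~\ref{as:in} requires $\Sigma^j(x,x)\ge v_0$ for $j\le L$. With $\bar Z^0=\langle x,x'\rangle$ and $\bar Z^j=lZ^j$ for $j\ge1$, the NTK is
\[
\Theta(x,x')=I_k\sum_{j=1}^{L+1}\big(\nu_j^2\bar Z^{j-1}+(\nu_j')^2\big)\prod_{i=j}^L\sigma_w^2\dot Z^i .
\]
In the standard parameterization this differs from its $l\to\infty$ limit by $O(1/l)$. All proofs apply to either version.

\section{Related Works}\label{app:related}

\subsection{Related Works on Supervised Learning}
\citet{du} and \citet{als} prove linear convergence for shallow and deep ReLU nets, whose supervised loss is continuous. From them we take the counting of neurons near the kink. From \citet{als} we also take the splitting of a perturbation into a part bounded in $\ell_\infty$ and a part bounded in $\ell_2$. The Hessian bound through $\ell_\infty$ norms of backpropagated vectors is due to \citet{liu}. Our kernel concentration argument uses Gaussian conditioning as in \citet{arora}. The outer induction follows the pattern of \citet{lee} and \citet{wsl}.

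The accumulation of ReLU kinks at data points was studied by \citet{williams}, among others. \citet{cocola} analyze gradient flow for Sobolev training of two-layer ReLU nets, another loss that contains $\phi'$. \citet{branch} study the sensitivity of ReLU training to finite perturbations.

\subsection{Related Works on Meta-Learning Theory}
The closest results are those of \citet{wsl} and \citet{wwsl}. \citet{wcyw} bound the optimality gap of approximate stationary points of one-step MAML with two-layer nets. \citet{elk} give stationarity bounds for bilevel least squares, with two-layer ReLU estimators and implicit differentiation in function space. Neither of the last two treats deep nets.

\section{Proof of Global Convergence}\label{app:upper}

Throughout, $l\ge\poly(\Lambda)$ with a polynomial that is chosen last. Thus $\poly(\Lambda)\,l^{-c}$ is as small as we need for each fixed $c>0$.

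\subsection{Helper Lemmas}

Fix $x\in\cS$ and an output coordinate $a$. Let $D^j=\operatorname{diag}\phi'(h^j)$. Backpropagation starts from the $a$-th unit vector $g^{L+1}$ and computes
\[
\pi^j=(W^{j+1})^\top g^{j+1},\qquad g^j=D^j\pi^j .
\]
The blocks of $\nabla f_a(x)$ are $\nu_jg^j(z^{j-1})^\top$ and $\nu_j'g^j$. For a direction $v=(V^j,v^j)_j$, the forward derivatives are $\dot h^1[v]=\nu_1V^1x+\nu_1'v^1$ and
\begin{equation}\label{eq:tangent}
\dot h^{j+1}[v]=W^{j+1}D^j\dot h^j[v]+\nu_{j+1}V^{j+1}z^j+\nu_{j+1}'v^{j+1}.
\end{equation}
In particular $\dot h^{L+1}[v]=\nabla f(x)v$. Despite the kinks,
\begin{equation}\label{eq:ftc}
h^j_{\theta+v}-h^j_\theta=\int_0^1\dot h^j_{\theta+uv}[v]\,du .
\end{equation}
Indeed, a Lipschitz function of $u$ has derivative zero almost everywhere on the set where its value lies in $\cK$. So the chain rule holds for almost every $u$, layer by layer.

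Call a net \emph{regular} if $\|W^j\|\le C$ for $j\ge2$ and $\|z^j(x)\|\le C\sqrt l$ for $j\le L$ and $x\in\cS$. A regular net has $\|\pi^j\|,\|g^j\|,\|\nabla f_a(x)\|\le C$ and $\|\dot h^j[v]\|\le C\|v\|$.

\begin{lemma}[Comparison]\label{lem:comp}
Suppose two regular nets satisfy $\|\bar W^j-W^j\|\le\iota/\sqrt l$ for $j\ge2$ and $\|\bar h^j-h^j\|\le\iota$ for $j\le L$. Then
\[
\max_j\|\bar\pi^j-\pi^j\|+\|\nabla\bar f_a(x)-\nabla f_a(x)\|\le C\Big(\max_j\|\pi^j\|_\infty\max_j\|\bar D^j-D^j\|_F+\frac{\iota}{\sqrt l}\Big).
\]
Also, every regular net has $\|\nabla^2f_a(x)\|\le C(\max_j\|\pi^j\|_\infty+l^{-1/2})$.
\end{lemma}

\begin{proof}
Iterate the identities
\begin{align*}
\bar g^j-g^j&=\bar D^j(\bar\pi^j-\pi^j)+(\bar D^j-D^j)\pi^j,\\
\bar\pi^j-\pi^j&=(\bar W^{j+1})^\top(\bar g^{j+1}-g^{j+1})+(\bar W^{j+1}-W^{j+1})^\top g^{j+1}
\end{align*}
from the top layer down, and insert the result into the blocks of the gradient. For the second claim, the chain rule gives a symmetric Hessian with quadratic form
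\[
\sum_{j\le L}\Big(\sum_i\pi_i^j\phi''(h_i^j)\,\dot h_i^j[v]^2+2\nu_{j+1}\langle g^{j+1},V^{j+1}D^j\dot h^j[v]\rangle\Big).
\]
Its absolute value is at most $C(\max_j\|\pi^j\|_\infty+l^{-1/2})\|v\|^2$.
\end{proof}

\begin{lemma}[Initialization]\label{lem:init}
Consider Gaussian initialization, or the $\mu$-shifted one with $\mu=\poly(\Lambda)/\sqrt l$. With probability at least $1-\delta$, the following hold at $\theta=0$ for all $x\in\cS$, all $a$ and all $j\le L$, with $C$ independent of $\mu$.
\begin{itemize}
\item[(I1)] The net is regular.
\item[(I2)] $|f_a(x)|\le C\Lambda$, $\|\pi^j\|_\infty\le\gamma$, and $\|\dot h^j[v]\|_\infty\le\gamma$ for every row $v$ of $G$.
\item[(I3)] $\|GG^\top-\Theta(\cS,\cS)\|\le l^{-1/7}$.
\item[(I4)] In the Gaussian case, for every $y\ge\gamma$, at most $Cly$ coordinates of $h^j(x)$ are within $y$ of $\cK$.
\end{itemize}
\end{lemma}

\begin{proof}
We use polynomially many estimates in $l$, each failing with probability at most a prescribed power of $\delta/l$. A union bound finishes the proof. We treat Gaussian initialization first.

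\emph{Step I: forward pass.} The bound on $\|W^j\|$ is the standard one for Gaussian matrices. Given the lower layers, the pairs $(h^j_i(x),h^j_i(x'))$ are i.i.d.\ centered Gaussians. Their covariance is given by $\hat\Sigma^1=\Sigma^1$ and $\hat\Sigma^j(x,x')=\sigma_w^2\langle z^{j-1}(x),z^{j-1}(x')\rangle/l+\sigma_b^2$. Suppose inductively that $|\hat\Sigma^j-\Sigma^j|\le C\gamma$ entrywise, so that the variances lie in $[v_0/2,C]$. By Bernstein's inequality, the empirical means of $\phi\cdot\phi$ and $\phi'\cdot\phi'$ over these pairs are within $C\gamma$ of their conditional expectations.

On this range of covariances, $\mathbb E\phi(y)\phi(y')$ is Lipschitz. It is Lipschitz in the two standard deviations because $\phi$ is. By Gaussian integration by parts, its derivative in the correlation is $\mathbb E\phi'(y)\phi'(y')$ times the product of the standard deviations.

For $\mathbb E\phi'(y)\phi'(y')$, couple the two Gaussian laws through the square roots of their covariances. The coupled pairs are at $L^2$ distance at most $C\sqrt\gamma$. The probability that a kink separates two coupled coordinates is at most $C\gamma^{1/3}+C\gamma/\gamma^{2/3}$. We conclude that
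\begin{equation}\label{eq:forward}
\big|\tfrac1l\langle z^j(x),z^j(x')\rangle-Z^j\big|\le C\gamma,\qquad
\big|\tfrac1l\operatorname{tr}\big(D^j(x)D^j(x')\big)-\dot Z^j\big|\le C\gamma^{1/3}.
\end{equation}
This closes the induction and proves (I1). Each coordinate of $h^j(x)$ has conditional density at most $C$. Chernoff's bound at $y=\gamma,2\gamma,4\gamma,\dots$, up to $y\ge1$, gives (I4).

\emph{Step II: the output layer.} Condition on the hidden layers. Each $\pi_i^j$ has the form $\langle w,y\rangle$, where $w$ is a row of $W_0^{L+1}$ and $y$ is fixed with $\|y\|\le C$. The same holds for $\dot h^j_i[v]$ when $v=\nabla f_{a'}(x')$. The reason is that $\dot h^j[v]$ involves only the hidden-layer blocks of $v$, and these equal $\nabla z^L(x')^\top w$. So both quantities are centered Gaussians of variance at most $C/l$. Similarly, $f_a(x)$ has variance at most $C$. This proves (I2).

\emph{Step III: backward pass.} Let primes refer to a second pair $(x',a')$. Let $\Pi$ project onto the span of $z^j(x)$ and $z^j(x')$. Put $\widetilde W=W^{j+1}(I-\Pi)+\widehat W\Pi$, where $\widehat W$ is an independent copy of $W^{j+1}$. Then
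\[
\pi^j-\widetilde W^\top g^{j+1}=\Pi\pi^j-\Pi\widehat W^\top g^{j+1}.
\]
Each term on the right is conditionally a Gaussian vector in at most two dimensions with variance at most $C/l$. For the first, condition as in Step II. For the second, condition on the whole net. So both have norm at most $C\gamma$, and likewise for the primed vectors.

Now condition on $W^{j+1}\Pi$ and on all parameters other than $W^{j+1}$. This fixes $D^j$, $D'^j$, $g^{j+1}$ and $g'^{j+1}$, while $\widetilde W$ has i.i.d.\ $N(0,\sigma_w^2/l)$ entries. Bernstein's inequality gives
\[
\big|\langle g^j,g'^j\rangle-\tfrac{\sigma_w^2}l\operatorname{tr}(D^jD'^j)\,\langle g^{j+1},g'^{j+1}\rangle\big|\le C\gamma .
\]
Together with \eqref{eq:forward}, this puts every entry of $GG^\top$ within $C\gamma^{1/3}$ of the corresponding entry of $\Theta$. Hence $\|GG^\top-\Theta(\cS,\cS)\|\le\poly(\Lambda)\,l^{-1/6}$, which gives (I3).

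\emph{Step IV: the shift.} The shift changes each $h^j(x)$, $j\le L$, by at most $\iota=CQ\mu\sqrt l=\poly(\Lambda)$ in norm. So (I1) persists. The shifted hidden layers are independent of the output layer, so Step II still proves (I2). By (I4) for the unshifted net with $y=l^{-1/3}$, at most $Cl^{2/3}+\iota^2l^{2/3}$ coordinates of $h^j(x)$ meet a kink during the change. Thus $D^j$ changes by at most $\poly(\Lambda)\,l^{1/3}$ in Frobenius norm. By Lemma~\ref{lem:comp}, $G$ changes by at most $\poly(\Lambda)\,l^{-1/6}$, and (I3) follows.
\end{proof}

From now on we work on the event of Lemma~\ref{lem:init}. The remaining arguments are deterministic.

\subsection{Proof of Lemma~\ref{lem:stab}}

Every $\theta\in\cA$ has $\|\theta\|\le CA$. Induction over the layers shows that its net is regular and that $\|h^j_\theta-h^j_0\|\le CA$. Say that a neuron \emph{crosses} if the closed segment between its pre-activations at $0$ and at $\theta$ meets $\cK$. Let $q_j$ be the largest number of crossing neurons in one layer $i\le j$, over all $\theta\in\cA$ and $x\in\cS$. Let $\omega_j$ be the corresponding supremum of $\|D^i_\theta-D^i_0\|_F$, which is finite. Put $q_0=\omega_0=0$. By Assumption~\ref{as:act},
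\begin{equation}\label{eq:omega}
\omega_j\le C(\sqrt{q_j}+A),\qquad \sum_i|(D_\theta^j-D_0^j)_{ii}|\le C(q_j+A\sqrt l).
\end{equation}

\emph{Step I: displacements are spread over the neurons.} For a row $v$ of $G$, put $\Xi^j=\dot h^j_\theta[v]-\dot h^j_0[v]$. Then $\Xi^1=0$, and \eqref{eq:tangent} gives
\begin{equation}\label{eq:Xi}
\Xi^{j+1}=W_0^{j+1}\big(D^j_\theta\dot h^j_\theta[v]-D^j_0\dot h^j_0[v]\big)+E^{j+1},\qquad \|E^{j+1}\|\le CA/\sqrt l .
\end{equation}
The bracket equals $D^j_\theta\Xi^j+(D^j_\theta-D^j_0)\dot h^j_0[v]$. So (I2) yields
\begin{equation}\label{eq:Xibound}
\|\Xi^j\|\le C\gamma(\omega_{j-1}+A).
\end{equation}
Write $\theta=G^\top\alpha+\xi$ and apply \eqref{eq:ftc} on the segment from $0$ to $\theta$, which lies in $\cA$. For $j\le L$ we obtain
\begin{equation}\label{eq:split}
h^j_\theta-h^j_0=y_1+y_2,\qquad \|y_1\|_\infty\le A\gamma,\qquad \|y_2\|\le CA\big(\gamma(\omega_{j-1}+A)+\eps\big),
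\end{equation}
where $y_1=\dot h_0^j[G^\top\alpha]$.

\emph{Step II: counting crossings.} In case (b), suppose $q_{j-1}=0$. Then $\omega_{j-1}\le CA$, and \eqref{eq:split} gives $\|h^j_\theta-h^j_0\|_\infty\le CA^3\gamma<\mu$. So $q_j=0$, and by induction $q_L=0$.

In case (a), a crossing neuron either starts within $A^2\gamma$ of $\cK$, or its entry in $y_2$ has size at least $A^2\gamma/2$. By (I4) and \eqref{eq:split},
\[
\sqrt{q_L}\le CA\sqrt{l\gamma}+\frac{C(\omega_L+A)}A+\frac{C\eps}{A\gamma}.
\]
We have $A\le A\sqrt{l\gamma}=\eps/(A\gamma)$. Insert the bound into \eqref{eq:omega} and absorb $C\omega_L/A$ on the left, which is possible because $A$ is large. In both cases we arrive at
\begin{equation}\label{eq:boot}
\gamma(\sqrt{q_L}+\omega_L+A)\le C\eps/A .
\end{equation}

\emph{Step III: first-order bounds.} By Lemma~\ref{lem:comp}, (I2) and \eqref{eq:boot}, each row of $G_\theta-G$ has norm at most $C\eps/A$, and $\|\pi^j_\theta\|_\infty\le C\eps/A$. The Hessians therefore have norm at most $C\eps/A$. There are at most $Q$ rows and $A\ge CQ$, so \eqref{eq:S1} follows. In case (b) nothing crosses, so $\|D^j_{\bar\theta}-D^j_\theta\|_F\le C\|h^j_{\bar\theta}-h^j_\theta\|\le C\|\bar\theta-\theta\|$. Lemma~\ref{lem:comp} for $\theta$ and $\bar\theta$ gives \eqref{eq:S3}.

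\emph{Step IV: the second-order bound.} In case (a), write the bracket in \eqref{eq:Xi} as $D_0^j\Xi^j+(D^j_\theta-D^j_0)\dot h^j_\theta[v]$. Take inner products with $g_0^{j+1}$ and sum over $j$. This gives
\[
\Xi_a^{L+1}=\sum_{j\le L}\big\langle\pi_0^j,(D^j_\theta-D^j_0)(\dot h_0^j[v]+\Xi^j)\big\rangle+\sum_{j\le L}\langle g_0^{j+1},E^{j+1}\rangle .
\]
By (I2), \eqref{eq:omega}, \eqref{eq:Xibound} and \eqref{eq:boot},
\[
|\Xi_a^{L+1}|\le C\gamma^2(q_L+A\sqrt l)+C\gamma^2\omega_L(\omega_L+A)+CA/\sqrt l\le C\eps^2/A^2 .
\]
Here we used $A/\sqrt l\le A\gamma^2\sqrt l\le\eps^2/A^3$. The numbers $\Xi_a^{L+1}$ are the entries of $(G_\theta-G)G^\top$, so \eqref{eq:S2} follows. \qed

\subsection{Linearization of the Meta-Output}

Let $\chi=1$ in case (a) and $\chi=0$ in case (b). In case (a) we assume $\lambda\tau\le Q$. Fix a radius $R=\poly(\Lambda)$. We write $y\lesssim y'$ for $y\le\poly(\Lambda)y'$, where the polynomial may depend on $R$ but \emph{not on $A$}. The order of choices is $R$, then $A$, then the width.

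For task $i$, put $G_i=\nabla f_0(X_i)$, $H=\nabla f_0(X_i')$ and $P=I-\lambda H^\top H$. Define $J^{\rm lin}_i=G_iP^\tau$, and let $J^{\rm lin}$ stack these matrices.

Put $\zeta=1/(4Q)$ and $\hat\varrho=\varrho_i+\lambda\zeta$. We have the identity $\hat\varrho^s=\varrho_i^s+\lambda\zeta\sum_{u<s}\varrho_i^{s-1-u}\hat\varrho^u$. Summing it shows that $S=\lambda\sum_{s<\tau}\hat\varrho^s$ satisfies $S\le Q+\zeta QS$. Hence
\begin{equation}\label{eq:horizon}
\lambda\sum_{s<\tau}\hat\varrho^s\le2Q .
\end{equation}
Let $K$ and $K'$ be square matrices within $\zeta$ of $K_i$, not necessarily symmetric. Then $\|I-\lambda K\|\le\hat\varrho$. For $s\le\tau$, telescoping the powers gives
\[
\|T_s(K)\|\le2Q,\qquad \|T_s(K)-T_s(K')\|\le4Q^2\|K-K'\|.
\]
If $U$ and $V$ are within $\eps$ of $H$, then $\|VU^\top-K_i\|\le\zeta$ by (I3). The identity $(I-\lambda U^\top V)^s=I-U^\top T_s(VU^\top)V$ now shows that, for $s\le\tau$,
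\begin{equation}\label{eq:powers}
\|P^s\|\lesssim1,\qquad \|(I-\lambda U^\top V)^s-P^s\|\lesssim\eps,\qquad G_iP^s=M_sG\ \text{ with }\|M_s\|\lesssim1 .
\end{equation}
The same identity and (I3) give
\begin{equation}\label{eq:Phi}
\|J^{\rm lin}(J^{\rm lin})^\top-\Phi\|\lesssim l^{-1/7}.
\end{equation}

\begin{lemma}[Inner Loop]\label{lem:inner}
Let $A=\poly(\Lambda)$ be large enough. For $\theta,\bar\theta\in\frac12\cA$ of norm at most $R$,
\[
\|r(\theta)\|\lesssim1,\qquad \|J(\theta)-J^{\rm lin}\|\lesssim\eps,\qquad
\|r(\bar\theta)-r(\theta)-J^{\rm lin}(\bar\theta-\theta)\|\lesssim\eps\|\bar\theta-\theta\|+\chi\eps^2 .
\]
\end{lemma}

\begin{proof}
It suffices to treat one task. Put $H_s=\nabla f_{\theta^s}(X_i')$ and $e_s=f_{\theta^s}(X_i')-Y_i'$. Bars refer to the inner loop started at $\bar\theta$.

\emph{Step I: the inner iterates stay in $\cA$.} By \eqref{eq:ftc}, \eqref{eq:S1} and (I2), $\|e_0\|\lesssim1$. Let $s<\tau$, and suppose that $\theta^u\in\cA$ and $\|e_u\|\le\hat\varrho^u\|e_0\|$ for $u\le s$. By \eqref{eq:S1} and \eqref{eq:horizon},
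\[
\theta^{s+1}-\theta=-\lambda\sum_{u\le s}H_u^\top e_u=G^\top\alpha+\xi,\qquad \|\alpha\|_1\lesssim1,\quad \|\xi\|\lesssim\eps .
\]
For large $A$ this lies in $\frac12\cA$, so $\theta^{s+1}\in\cA$. By \eqref{eq:ftc}, $e_{s+1}=(I-\lambda VH_s^\top)e_s$, where $V$ is the average of $\nabla f(X_i')$ over the step. Since $\|V-H\|\le\eps$, we get $\|e_{s+1}\|\le\hat\varrho\|e_s\|$. This closes the induction. It also gives
\begin{equation}\label{eq:tail}
\|e_s\|\lesssim\hat\varrho^s,\qquad \|\theta^\tau-\theta^s\|\lesssim\hat\varrho^s\qquad(s\le\tau).
\end{equation}
In particular $\|\theta^\tau\|\lesssim1$, so $\|r(\theta)\|\lesssim1$.

\emph{Step II: a common recursion.} The other two claims both concern a sequence
\[
d_{s+1}=(I-\lambda U_s^\top V_s)d_s-\lambda a_s,\qquad \|U_s-H\|,\|V_s-H\|\le\eps .
\]
For the Jacobian, take any $d_0$, take $U_s=V_s=H_s$, and let $a_s=\sum_{x,a}e_s(x,a)\nabla^2f_{\theta^s,a}(x)d_s$, summed over support inputs and output coordinates. Then $J_i(\theta)d_0=\nabla f_{\theta^\tau}(X_i)d_\tau$.

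For the increment, take $d_s=\bar\theta^s-\theta^s$ and $U_s=\bar H_s$. Let $V_s$ be the average of $\nabla f(X_i')$ over the segment from $\theta^s$ to $\bar\theta^s$, and let $a_s=(\bar H_s-H_s)^\top e_s$.

Put $\chi'=1$ for the increment in case (a), and $\chi'=0$ otherwise. Lemma~\ref{lem:stab} and \eqref{eq:tail} give
\begin{equation}\label{eq:as}
\|a_s\|\lesssim\eps\hat\varrho^s\|d_s\|\ \text{ if }\chi'=0;\qquad
\|a_s\|\lesssim\eps\hat\varrho^s\ \text{ and }\ \|Ga_s\|\lesssim\eps^2\hat\varrho^s\ \text{ if }\chi'=1 .
\end{equation}
In all cases,
\begin{equation}\label{eq:var}
\lambda\sum_{s<\tau}\big(\|U_s-U_\tau\|+\|V_s-V_\tau\|\big)\lesssim\eps .
\end{equation}
In case (a) this holds because $\lambda\tau\le Q$. In case (b) it follows from \eqref{eq:S3}, \eqref{eq:tail} and \eqref{eq:horizon}.

\emph{Step III: solving the recursion.} With $P_*=I-\lambda U_\tau^\top V_\tau$,
\[
d_s=P_*^sd_0+\lambda\sum_{u<s}P_*^{s-1-u}\big[(U_\tau^\top V_\tau-U_u^\top V_u)d_u-a_u\big].
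\]
Let $d_*=\max_{s\le\tau}\|d_s\|$. By \eqref{eq:powers}, \eqref{eq:as} and \eqref{eq:var}, $d_*\lesssim\|d_0\|+\eps d_*+\chi'\eps$. Hence $d_*\lesssim\|d_0\|+\chi'\eps$. Replacing $P_*$ by $P$ in the formula for $d_\tau$ gives
\[
\Big\|d_\tau-P^\tau d_0+\chi'\lambda\sum_{u<\tau}P^{\tau-1-u}a_u\Big\|\lesssim\eps\|d_0\|+\chi'\eps^2 .
\]
By \eqref{eq:powers}, $\|G_iP^{\tau-1-u}a_u\|\lesssim\|Ga_u\|$. So \eqref{eq:as} yields
\[
\|G_id_\tau-J_i^{\rm lin}d_0\|\lesssim\eps\|d_0\|+\chi'\eps^2 .
\]
Finally, by \eqref{eq:S1} and \eqref{eq:ftc}, each of $J_i(\theta)d_0$ and $F_i(\bar\theta)-F_i(\theta)$ is within $\eps\|d_\tau\|$ of the corresponding $G_id_\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $r_t=r(\theta_t)$ and $\bar\rho=(1+\rho)/2$. Note that $1-\bar\rho=\bar\rho-\rho\ge1/(2Q)$. By \eqref{eq:powers} and Lemma~\ref{lem:inner} with radius $1$, some $R_0=\poly(\Lambda)$ independent of $A$ bounds $\|J^{\rm lin}\|$ and $\|r_0\|$. Set $R=(R_0+1)Q(2QR_0+1)$. We prove by induction that, as long as $\chi\Delta t\le1$,
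\[
\theta_t\in\tfrac12\cA,\qquad \|\theta_t\|\le R,\qquad \|r_t\|\le\bar\rho^t\|r_0\|+\chi\Delta .
\]
This is clear for $t=0$. Suppose that it holds up to time $t$ and that $\chi\Delta(t+1)\le1$. Then $\eta\sum_{s\le t}\|r_s\|\le Q(2QR_0+1)$, and
\[
\theta_{t+1}=-\eta\sum_{s\le t}(J^{\rm lin})^\top r_s-\eta\sum_{s\le t}(J(\theta_s)-J^{\rm lin})^\top r_s .
\]
By \eqref{eq:powers}, the first term is $G^\top\alpha$ with $\|\alpha\|_1\lesssim1$. By Lemma~\ref{lem:inner}, the second has norm $\lesssim\eps$. The implied polynomials do not involve $A$, so we can fix $A=\poly(\Lambda)$ such that $\theta_{t+1}\in\frac12\cA$. Since $\|J(\theta_s)\|\le R_0+1$, we also have $\|\theta_{t+1}\|\le R$.

Lemma~\ref{lem:inner} now applies to $\theta_t$ and $\theta_{t+1}$. With \eqref{eq:Phi} it gives
\[
\|r_{t+1}-(I-\eta\Phi)r_t\|\lesssim(\eps+l^{-1/7})\|r_t\|+\chi\eps^2 .
\]
In case (a), $\eps^2=A^4\Lambda^3/\sqrt l$. For a suitable $\Delta=\poly(\Lambda)/\sqrt l$ and $l\ge\poly(\Lambda)$, we therefore have
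\[
\|r_{t+1}\|\le\bar\rho\|r_t\|+\frac{\chi\Delta}{2Q}\le\bar\rho^{t+1}\|r_0\|+\chi\Delta .
\]
This closes the induction and proves both parts, with $\mu=A^4\gamma$. \qed

\section{Proof of the Error Floor}\label{app:lower}

The notation in this appendix is local. Put $\kappa=l^{-1/2}$. We choose, in this order, a small $\beta\le10^{-3}$ with $1/(2\beta)$ an integer, a large label scale $Y$, and a small $c_0$. Then we let $l$ grow. Constants in $O(\cdot)$ depend only on $\beta$ and $Y$.

\subsection{The Problem}
Let $c=\sqrt\beta$, and let $a_j$ and $w_j(0)$ be independent standard Gaussians. For $x\in\R$ the net is
\[
f(x)=2\kappa\sum_{j\le l}a_j\max(w_jx,0)+b=xo+|x|s+b,\qquad o=\kappa\sum_ja_jw_j,\quad s=\kappa\sum_ja_j|w_j| .
\]
In Appendix~\ref{app:setup} this is the case $\sigma_1=1$, $\sigma_w=2$, $\sigma_b=0$, $\nu_1=1$, $\nu_2'=c$, $\nu_1'=\nu_2=0$. Take $\tau=1$ and $\lambda=1/2$.
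\begin{itemize}
\item Task 1 has support samples $(\pm1,y_1\pm Y)$ and query $(1,y_1+Y)$.
\item Task 2 has support samples $(\pm c,y_2\pm cY)$, each repeated $1/(2\beta)$ times, and query $(c,y_2+cY)$.
\end{itemize}
The NTK has the feature map $x\mapsto(x,|x|,c)$. So $\lambda\sigma_{\max}(K_1)=1+\beta$ and $\lambda\sigma_{\max}(K_2)=1$. The inner step maps the two query features to $-\beta(0,1,c)$ and $(c/2,0,0)$. Hence $\Phi=\operatorname{diag}(\beta^2(1+\beta),\beta/4)$. With $\eta=2/\operatorname{tr}\Phi$,
\[
\eta\beta^2(1+\beta)=1-\rho,\qquad \eta\beta/4=1+\rho,\qquad 7\beta\le1-\rho\le8\beta .
\]
Set $y_1=(1-\rho)Y/(8(1+\rho))$ and $y_2=200cY$. Assumptions~\ref{as:act}--\ref{as:Q} hold with a constant $Q$.

\subsection{The Update Rule}
Give neuron $j$ the position $p_j=\sqrt l\,w_j/a_j$, the mass $\mu_j=a_j^2/l$ and the sign $\sigma_j=\sign w_j$. Then $o=\sum\mu_jp_j$ and $s=\sum\mu_j\sigma_jp_j$. Almost surely no weight is ever zero, before or after adaptation. Indeed, for a fixed history of signs each weight is a polynomial in $(a,w(0))$, and this polynomial equals $w_j(0)$ at $a=0$.

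For a function $H$ of the parameters, put $\partial_jH=(\sqrt l/a_j)\,\partial H/\partial w_j$. A unit gradient step on $H$ moves $p_j$ by $-\partial_jH$ and $b$ by $-\beta\partial_bH$. Also $\langle\nabla H,\nabla H'\rangle=\sum\mu_j\partial_jH\,\partial_jH'+\beta\,\partial_bH\,\partial_bH'$. Define
\[
e=o-Y,\qquad v=s+b-y_1,\qquad z=(y_2-b-cs)/(2c).
\]
The two support losses, multiplied by $\lambda$, are $(e^2+v^2)/2$ and $e^2/4+z^2$. Mark adaptation to task 1 by one prime and adaptation to task 2 by two. Then
\[
p_j'=p_j-e-v\sigma_j,\quad b'=b-\beta v,\qquad p_j''=p_j-e/2+z\sigma_j,\quad b''=b+cz .
\]
The query residuals are $r_1=e'+v'$ and $r_2=c(e''-2z'')$. We rescale them as $g=\eta r_1$ and $R=2r_2/c$. Thus $\loss\ge\beta R^2/8$.

\paragraph{The initial event.}
Define the \emph{near set} and the \emph{core} by
\[
\mathcal N=\{j:|p_j(0)|\le110Y\},\qquad \mathcal C=\{j:a_j>0,\ |p_j(0)+Y|\le Y/8\}.
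\]
For a fixed bounded interval $I$, the mass of $\{j:a_j>0,\ p_j(0)\in I\}$ has mean $(|I|/\pi+o(1))\kappa$ and variance $O(\kappa^3)$. The same holds for $a_j<0$. By Chebyshev's inequality, for large $Y$ and then large $l$, the following hold at time $0$ with probability at least $0.9$:
\[
|o|,|s|\le\frac{\beta Y}{1000},\quad \Big|\sum\mu_j-1\Big|+\Big|\sum\mu_j\sigma_j\Big|\le Y\kappa,\quad \sum_{\mathcal N}\mu_j\le150Y\kappa,\quad \sum_{\mathcal C}\mu_j\ge\frac{Y\kappa}{13}.
\]
We work on this event. Put $\bar g_t=-4(1+\rho)v_0\rho^t$. Then
\[
-1.001Y\le e_0\le-0.999Y,\qquad 0.49(1-\rho)Y\le\bar g_0\le0.51(1-\rho)Y .
\]

\paragraph{One outer step.}
Call a state \emph{controlled} if $|e|$, $|v|$ and $|z-100Y|$ are at most $2Y$, and every neuron outside $\mathcal N$ is within $5Y$ of its initial position. In such a state, $\sigma_j=\sigma_j'=\sigma_j''=\sigma_j(0)$ outside $\mathcal N$. So the mass-weighted sums of $\sigma_j$, $\sigma_j'$ and $\sigma_j''$ are $O(\kappa)$, and those of $\sigma_j\sigma_j'$ and $\sigma_j\sigma_j''$ are $1+O(\kappa)$. Substituting the adapted parameters gives
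\begin{equation}\label{eq:gR}
g=-4(1+\rho)v+O\big(\kappa(|e|+|v|)\big),\qquad R=e+M,
\end{equation}
where, exactly,
\begin{equation}\label{eq:M}
M=\Big(\sum_j\mu_j(1+\sigma_j)-1\Big)(2z-e)+2\sum_j\mu_j(\sigma_j''-\sigma_j)p_j'' .
\end{equation}
If $\sigma_j''\ne\sigma_j$, then $j\in\mathcal N$ and $|p_j''|\le103Y$. Hence
\begin{equation}\label{eq:C1}
|M|\le C_1Y^2\kappa\qquad\text{for an absolute constant }C_1 .
\end{equation}
We now fix $\beta$ so that $16\beta(C_1+2)\le1$.

The functions $e,v,z$ are locally affine in the parameters. Therefore
\begin{align*}
\nabla r_1&=(I-\nabla e\nabla e^\top-\nabla v\nabla v^\top)\,\nabla(e+v)(\theta'),\\
\nabla r_2&=c\,(I-\tfrac12\nabla e\nabla e^\top-2\nabla z\nabla z^\top)\,\nabla(e-2z)(\theta'').
\end{align*}
Up to $O(\kappa)$, the two inner products in the first line are $1$ and $1+\beta$, and those in the second are $1$ and $-1$. So, again up to $O(\kappa)$,
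\[
\partial_jr_1=\sigma_j'-(1+\beta)\sigma_j,\quad \partial_br_1=-\beta,\qquad \partial_jR=1+2(\sigma_j''-\sigma_j),\quad \partial_bR=0 .
\]
Let $\Delta$ denote the change in one outer step, and put $E=\kappa(|g|+|R|)$. We obtain $\Delta b=\beta^2g+O(E)$ and
\begin{equation}\label{eq:dp}
\Delta p_j=-g\big(\sigma_j'-(1+\beta)\sigma_j\big)-(1+\rho)R\big(1+2(\sigma_j''-\sigma_j)\big)+O(E).
\end{equation}
No neuron outside $\mathcal N$ changes sign in this step. Summing over the neurons gives $\Delta s=\beta g+O(E)$, and so
\begin{equation}\label{eq:macro}
\Delta e=-(1+\rho)R+O(E),\qquad \Delta v=\beta(1+\beta)g+O(E),\qquad |\Delta z|\le\beta|g|+O(E).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}
All times below are at most $1/\kappa$.

\paragraph{Step I: the state stays controlled.}
While it does, \eqref{eq:gR}, \eqref{eq:C1} and \eqref{eq:macro} give
\[
e_{t+1}=-\rho e_t+O(\kappa),\qquad v_{t+1}=\rho v_t+O\big(\kappa(|e_t|+|v_t|+\kappa)\big).
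\]
Hence $e_t=(-\rho)^te_0+O(\kappa)$ and $v_t=O(\rho^t+\kappa)$. Inserting these bounds once more gives
\begin{equation}\label{eq:errors}
E_t+|v_t-\rho^tv_0|+|g_t-\bar g_t|=O\big(\kappa(t+1)\rho^t+\kappa^2\big).
\end{equation}
The right side sums to $O(\kappa)$, so $\sum_t|g_t|\le0.52Y$. Thus $z$ moves by at most $Y$ in total. A neuron outside $\mathcal N$ has $\Delta p_j=\Delta e+\beta\sigma_jg+O(E)$, so it stays within $3Y$ of its start. By induction every state is controlled.

\paragraph{Step II: neurons with $a_j<0$ never change sign.}
For such a neuron, $\sigma_j=-\sign p_j$. In the region $|p_j|\le90Y$ we have $\sigma_j''=-\sigma_j$. There \eqref{eq:dp} and \eqref{eq:macro} give
\[
\big|\Delta p_j-(1+4\sign p_j)\Delta e\big|\le(2+\beta)|g|+O(E).
\]
Suppose the neuron has been in this region with a constant sign at times $0,\dots,t-1$. Since $e_t-e_0\ge|e_0|(1-\rho^t)-O(\kappa)$,
\[
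\sign(p_j(0))\,p_j(t)\ge|p_j(0)|+\big(3|e_0|-0.51(2+\beta)Y\big)(1-\rho^t)-O(\kappa)>0 .
\]
Every step has length at most $11Y$ by \eqref{eq:dp}. So a neuron outside the region cannot change sign in one step, and one that enters the region does so with $|p_j|\ge79Y$. During that stay its displacement is at most $5\cdot2.1Y+1.1Y+O(\kappa)<12Y$. Hence it does not reach zero either.

\paragraph{Step III: the jump term.}
A neuron with $a_j>0$ has $\sigma_j=\sign p_j=\sigma_j''$, because $z>|e|/2$. Thus the second sum in \eqref{eq:M} involves only neurons in $\mathcal N$ with $a_j<0$. For these, $\sigma_j$ is constant in time, and $(\sigma_j''-\sigma_j)p_j''=-|p_j''|-\sigma_jp_j''$ is Lipschitz in $p_j''$. So that sum changes by $O(E)$ per step. With \eqref{eq:macro} we get
\begin{equation}\label{eq:relay}
R_{t+1}=-\rho R_t+(2z_t-e_t)\sum_{j:\,a_j>0}\mu_j\Delta\sigma_j+O(E_t).
\end{equation}

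\paragraph{Step IV: the oscillation sustains itself.}
Put $\varsigma_t=(-1)^{t+1}$, $D_t=\varsigma_tR_t$ and $D_*=(C_1+2)Y^2\kappa$. Choose $C_2=O(1)$ so that the error in \eqref{eq:relay} is at most $C_2E_t/2$, and let $\tilde\rho=\rho-C_2\kappa$. By the choice of $\beta$,
\begin{equation}\label{eq:Dstar}
(1-\tilde\rho)D_*\le Y^2\kappa .
\end{equation}
Take $c_0$ so small that $\tilde\rho^t\ge0.9\rho^t$ and $|g_t|\le2\bar g_t+O(\kappa^2)$ for $t\le c_0/\kappa$. We claim that at all these times
\begin{equation}\label{eq:claim}
D_t\ge D_*+0.9Y\tilde\rho^t,\qquad \sigma_j(t)=\varsigma_t\quad\text{for all }j\in\mathcal C .
\end{equation}
This holds at $t=0$. Assume it up to time $t$, where $t+1\le c_0/\kappa$.

First, $|g_t|\le D_t/10$. By \eqref{eq:dp}, every neuron with $a_j>0$ therefore moves in the direction $\varsigma_{t+1}$. So all jumps in \eqref{eq:relay} have that sign, and
\begin{equation}\label{eq:D}
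D_{t+1}\ge\tilde\rho D_t+(2z_t-e_t)\sum_{j:\,a_j>0}\mu_j|\Delta\sigma_j| .
\end{equation}
Dropping the sum and using \eqref{eq:C1} and \eqref{eq:Dstar}, we find
\begin{equation}\label{eq:ebig}
\varsigma_{t+1}e_{t+1}\ge Y^2\kappa+0.8Y\rho^{t+1}.
\end{equation}

Next we show that the core is closer to $e_{t+1}$ than this. Fix $j\in\mathcal C$ and put
\[
q_u=p_j(u)-e_u,\qquad \tilde q_u=q_u+\frac{1+\beta}{1+\rho}\,\varsigma_u\bar g_u .
\]
For $u\le t$ we have $\sigma_j(u)=\varsigma_u$. So \eqref{eq:dp}, \eqref{eq:macro} and \eqref{eq:errors} give
\[
\tilde q_{u+1}=\tilde q_u-\bar g_u\sign(q_u-v_u\varsigma_u)+O\big(\kappa(u+1)\rho^u+\kappa^2\big).
\]
While $\rho^u\ge\kappa^{3/2}$, the error is $o(\bar g_u)$ uniformly in $u$, and the argument of the sign differs from $\tilde q_u$ by at most $0.7\bar g_u$. Considering $|\tilde q_u|\ge\bar g_u$ and $|\tilde q_u|<\bar g_u$ separately gives
\[
|\tilde q_{u+1}|\le\max\big(|\tilde q_u|-\bar g_u/2,\ 3\bar g_u\big).
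\]
This preserves the bound $|\tilde q_u|\le\bar g_u/(2(1-\rho))$, which holds at $u=0$ because $|\tilde q_0|\le0.14Y$. Once $\rho^u<\kappa^{3/2}$, the remaining movement of $\tilde q$ up to time $t+1$ is $O(\kappa^{3/2}+(t+1)\kappa^2)$. In either case,
\[
|q_{t+1}|\le0.3Y\rho^{t+1}+O(\kappa^{3/2}+c_0\kappa).
\]
For small $c_0$ and large $l$, this is less than the right side of \eqref{eq:ebig}. Hence $\sigma_j(t+1)=\varsigma_{t+1}$.

Thus the whole core changes sign in this step. The last term of \eqref{eq:D} is then at least $194Y\cdot2\cdot Y\kappa/13\ge Y^2\kappa$. By \eqref{eq:Dstar}, $D_{t+1}-D_*\ge\tilde\rho(D_t-D_*)$. This proves \eqref{eq:claim} at time $t+1$.

Consequently, for every $t\le c_0\sqrt l$,
\[
\loss(\theta_t)\ge\frac{\beta D_*^2}8=\frac{\beta(C_1+2)^2Y^4}{8\,l}.
\]
Decreasing $c_0$ if necessary completes the proof. \qed

\end{document}
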